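# Sounding Overspread Targets with Asymptotically Minimal Pulse Count and Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a WSSUS radar target whose scattering function is supported in a delay-Doppler box of integer area $L$. The scattering function can be computed from the echo covariance of a pulse train with $L$-periodic weights. This requires inverting a matrix whose condition number is at least $\sqrt{L+1}$. The weights that attain this bound are the fiducial vectors, and they use at least $(L+1)/2$ pulses per period. Identifiability alone requires $\sqrt L$ pulses per period.

We prove that both lower bounds can be approached by the same signal. For every sufficiently large $L$, we construct a train with $(1+o(1))\sqrt L$ pulses per period and condition number $(1+o(1))\sqrt L$. All but a vanishing fraction of its nonzero weights are $\pm1$. For Gaussian scatterers and fixed transmitted energy, the linear estimator of Pfander and Zheltov then has a worst-case mean square error within a factor $1+o(1)$ of the best that any weight vector gives it.

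## I. Introduction

A fluctuating radar target that is illuminated by a signal $x$ returns the echo

$$\boldsymbol y(t)=\iint \boldsymbol\eta(\tau,\nu)\,e^{2\pi i\nu t}\,x(t-\tau)\,d\tau\,d\nu ,$$

where $\boldsymbol\eta$ is its random spreading function. The target is *wide-sense stationary with uncorrelated scattering* (WSSUS) if $\boldsymbol\eta$ is centered and

$$\mathbb E\{\boldsymbol\eta(\tau,\nu)\overline{\boldsymbol\eta(\tau',\nu')}\}=\delta(\tau-\tau')\,\delta(\nu-\nu')\,C(\tau,\nu).$$

The quantity to be measured is the *scattering function* $C\ge0$.

Stable recovery of $\boldsymbol\eta$ itself is limited to supports of area at most one [2], [3], [4]. Pfander and Zheltov [1] recover $C$ for any bounded support. Let $C$ be supported in $[0,T_{\max}]\times[0,B_{\max}]$, with $L=T_{\max}B_{\max}\in\mathbb N$, and transmit

$$x(t)=\sum_{k\in\mathbb Z}c[k\bmod L]\;\delta(t-k/B_{\max}),\qquad c\in\mathbb C^L .$$

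Cut the box into $L\times L$ equal rectangles and collect the corresponding patches of $C$ in a vector $\vec C$. By [1, Sec. II-C], the covariance $\vec R_Z$ of the Zak transform of the echo satisfies

$$\vec R_Z=K_{\rm full}\,\vec C,\qquad K_{\rm full}=\big[\,\overline{\pi(\lambda)c}\otimes\pi(\lambda)c\,\big]_{\lambda\in\mathbb Z_L^2}, \tag{1}$$

where $\pi(a,b)c[\xi]=e^{2\pi ib\xi/L}c[\xi-a]$.

### A. Design problem

A weight vector $c$ has two costs. The first is the condition number of $K_{\rm full}$, which controls how errors in the measured covariance pass to $C$. It is at least $\sqrt{L+1}$, with equality exactly for *fiducial* vectors, those whose time-frequency shifts are equiangular [1]. The second is the number $\|c\|_0$ of nonzero weights, which is the number of pulses per period. It is at least $\sqrt L$ whenever $K_{\rm full}$ is invertible.

A fiducial vector has $\|c\|_0\ge(L+1)/2$, so exact optimality in the first cost is far from optimal in the second. We show that this conflict disappears to leading order. For every sufficiently large $L$, with no arithmetic restriction, there is one vector $c$ with

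$$\|c\|_0=(1+o(1))\sqrt L\qquad\text{and}\qquad\operatorname{cond}K_{\rm full}=(1+o(1))\sqrt L . \tag{2}$$

Its mean pulse rate is about $\sqrt{B_{\max}/T_{\max}}$, while that of a fiducial train exceeds $B_{\max}/2$.

### B. Earlier choices of the weights

Each half of (2) has recently been obtained separately.

The existence of fiducial vectors in every dimension is Zauner's conjecture [5], and a proof has been announced by Radchenko and Wheeler [6]. Before that, Zhu and Wang [7] reached the bound asymptotically for prime $L$, and Li [8] gave explicit vectors with condition number $O(L^{3/2})$ for all $L$. These vectors all have of the order of $L$ nonzero entries. We use none of these results.

Sparse pulse patterns whose differences cover all lags have a long history in incoherent scatter radar [9] and in covariance sensing [10]. Banakh and Gavrylkiv [11] recorded the question whether $\mathbb Z_L$ always has such a *difference basis* of size $(1+o(1))\sqrt L$. It was answered affirmatively in [12], by changing the modulus in a product of Singer sets. Covering all lags is necessary for inverting (1), but it gives no bound on the condition number.

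The closest earlier result concerns the dimensions $L=q^2+q+1$, with $q$ a prime power. There the indicator of a Singer difference set [13] has $\|c\|_0=\operatorname{cond}K_{\rm full}=q+1$. Gabor systems generated by difference sets were studied in [14], [15]. This example relies on every nonzero lag occurring exactly once, which is impossible for almost all $L$.

### C. Method

The singular values of $K_{\rm full}$ are moduli of sums over the pairs of pulses at a given lag. Two pairs at the same lag can cancel, and a single cancellation destroys the condition number. In the nearly perfect difference sets used below, the defective lags are a small fraction of all lags, but they far outnumber the pulses. Moreover, each pulse added to correct them creates about $2\sqrt L$ new differences.

We arrange that at every lag one pair of pulses is much stronger than all the others together. The defective lags are covered, an interval at a time, by pairs consisting of a *repair* pulse and an *anchor* pulse. A fixed point argument accounts for the interference caused by the repair pulses themselves. Rounding the energies removes ties, and random signs control the remaining pairs.

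## II. Theoretic results on sparse sounding

### A. Finite Gabor frames and lower bounds

Write

$$V_cc(a,b)=\langle c,\pi(a,b)c\rangle=\sum_{\xi\in\mathbb Z_L}c[\xi]\,\overline{c[\xi-a]}\,e^{-2\pi ib\xi/L}.$$

The following fact appears, up to normalization, in [1, Sec. II-B].

**Proposition II.1.** *The singular values of $K_{\rm full}$ are $\sqrt L\,|V_cc(a,b)|$, $(a,b)\in\mathbb Z_L^2$. In particular,*

$$\operatorname{cond}K_{\rm full}=\|c\|_2^2\big/\min_{a,b}|V_cc(a,b)| .$$

*Proof.* The columns of $K_{\rm full}$ are the vectorized matrices $\pi(\lambda)cc^*\pi(\lambda)^*$. The matrices $L^{-1/2}\pi(\lambda')$ form an orthonormal basis. In this basis, column $\lambda$ has coordinates $L^{-1/2}\chi_{\lambda'}(\lambda)V_cc(\lambda')$, where $\chi_{\lambda'}$ runs through the characters of $\mathbb Z_L^2$. The character table is $L$ times a unitary matrix. ∎

The lower bound on the pulse count holds even for pulses off the grid.

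**Proposition II.2.**

1. *Suppose that a $T_{\max}$-periodic pulse train has $k$ pulses per period, at arbitrary real times, and that its echo covariance determines every bounded scattering function on the box. Then $k(k-1)+1\ge L$, and hence $k\ge\sqrt L$. The same bound holds for $k=\|c\|_0$ if $K_{\rm full}$ is invertible.*
2. *Every $c\neq0$ has $\operatorname{cond}K_{\rm full}\ge\sqrt{L+1}$ when $L\ge2$. Equality implies $\|c\|_0\ge(L+1)/2$.*

*Proof.* For pulses with times $t_j$ and weights $c_j$, the echo covariance is

$$\sum_{j,j'}c_j\overline{c_{j'}}\;\delta(t-t'-t_j+t_{j'})\int C(t-t_j,\nu)\,e^{2\pi i\nu(t_j-t_{j'})}\,d\nu .$$

The numbers $e^{2\pi i(t_j-t_{j'})/T_{\max}}$ form a set that is closed under conjugation and has at most $k(k-1)+1$ elements. If this is less than $L$, some nonzero real polynomial $\sum_{b<L}g_bz^b$ vanishes on that set. Let $\varphi(\nu)=g_b$ on $[b/T_{\max},(b+1)/T_{\max})$. Then the scattering functions $1$ and $1+\varphi(\nu)/\|\varphi\|_\infty$ on the box give the same covariance. For the matrix statement, $V_cc(a,0)\ne0$ forces $a$ to be a difference of two support points.

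For the second part, let $\|c\|_2=1$. Moyal's identity $\sum|V_cc|^2=L$ gives the bound, with equality only if $|V_cc|^2=1/(L+1)$ off the origin. In that case,

$$\frac1{\|c\|_0}\le\sum_\xi|c[\xi]|^4=\frac1L\sum_b|V_cc(0,b)|^2=\frac2{L+1}.\qquad∎$$

Our main result is the following.

**Theorem II.3.** *There are absolute constants $\gamma>0$ and $L_0$ with the following property. For every integer $L\ge L_0$, with $\varepsilon_L=e^{-\gamma\sqrt{\log L}}$, there is a vector $c\in\mathbb C^L$ such that*

$$\|c\|_0\le(1+\varepsilon_L)\sqrt L,\qquad \operatorname{cond}K_{\rm full}\le(1+\varepsilon_L)\sqrt L .$$

*All but $\varepsilon_L\sqrt L$ of its nonzero entries are $\pm1$. All its entries are real, except for one when $L$ is even.*

The exception is necessary, since $V_cc(L/2,1)=0$ for real $c$. The proof occupies Sections II-B to II-E. Throughout, $L$ is sufficiently large and implied constants are absolute.

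### B. Dominant pairs of pulses

A *configuration* is a finite family of pulses, each with a position in $\mathbb Z_L$ and a positive *energy*. Different pulses may share a position.

For a lag $a\ne0$, an *$a$-pair* is an unordered pair of pulses whose positions differ by $\pm a$. Its *strength* is the product of the two energies. Let $W(a)$ be the largest strength of an $a$-pair. The configuration is *$\beta$-dominant* if, for every $a\ne0$, we have $W(a)\ge1$ and the strengths of all $a$-pairs sum to at most $(1+\beta)W(a)$.

**Lemma II.4.** *Let a configuration be $\beta$-dominant. Let $w(\xi)$ be the largest energy at position $\xi$, or zero if there is no pulse there. Then there is a vector $c$ with $|c|^2=w$ and*

$$|V_cc(a,b)|\ge1-24\sqrt{\beta\log L}\qquad(a\ne0,\ b\in\mathbb Z_L).$$

*It is real, except for one entry when $L$ is even.*

*Proof.* Keep one pulse of largest energy at each position. This preserves $W$ and $\beta$-dominance. Put $c[\xi]=\epsilon_\xi\omega_\xi\sqrt{w(\xi)}$, with independent uniform signs $\epsilon_\xi$. Here $\omega_\xi=1$, except that for even $L$ one member of the strongest $(L/2)$-pair has $\omega_\xi=e^{i\pi/4}$.

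For fixed $(a,b)$ we have $V_cc(a,b)=\sum\epsilon_\xi\epsilon_{\xi'}\alpha_{\xi\xi'}$, summed over the $a$-pairs, with deterministic coefficients. If $2a\ne0$, then $|\alpha_{\xi\xi'}|^2$ is the strength of the pair. If $2a=0$, it is at most four times the strength. For the strongest $(L/2)$-pair it is twice the strength, because $|e^{i\pi/4}\pm e^{-i\pi/4}|^2=2$. Thus one term has modulus at least $\sqrt{W(a)}$, and the others have $\sum|\alpha_{\xi\xi'}|^2\le4\beta W(a)$.

The other pairs form a graph of maximum degree two, which is a union of three matchings. On a matching, the products $\epsilon_\xi\epsilon_{\xi'}$ are independent signs. Apply Hoeffding's inequality to the real and imaginary parts. The sum over one matching exceeds $8\sqrt{\beta W(a)\log L}$ in modulus with probability at most $4L^{-4}$. A union bound over at most $3L^2$ sums finishes the proof. ∎

To verify dominance, we divide the pulses into classes. The *type* of a pair is the unordered pair of its classes. The *excess* of a type at lag $a$ is the total strength of its $a$-pairs minus the largest of these strengths. It is zero if the type has at most one $a$-pair. The next lemma shows that only the excesses need to be controlled.

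**Lemma II.5.** *Suppose that there are at most $\ell$ classes and that all energies in class 1 equal 1. Suppose also that, for every $a\ne0$, we have $W(a)\ge1$ and every excess is at most $\theta W(a)$.*

*For any $\Lambda>1$, the energies outside class 1 can be multiplied by factors in $[1,\Lambda^{2^\ell}]$ so that the configuration becomes $\beta$-dominant, with*

$$\beta=\ell^2\big(\Lambda^{-1}+\theta\Lambda^{2^{\ell+1}}\big).$$

*Proof.* Round each energy in class $i$ up to the nearest power $\Lambda^h$ with $h\in\mathbb Z$ and $h\equiv2^{i-1}-1\pmod{2^\ell}$. Class 1 is unchanged.

The sums $2^{i-1}+2^{j-1}$, $1\le i\le j\le\ell$, are distinct modulo $2^\ell$. Hence the strengths of two pairs of different types now differ by a factor of at least $\Lambda$. In every type other than that of the strongest $a$-pair, the largest strength is therefore at most $W(a)/\Lambda$.

Rounding does not decrease $W(a)$, and it multiplies each excess by at most $\Lambda^{2^{\ell+1}}$. Summing over at most $\ell^2$ types gives the claim. ∎

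### C. Geometry of the pulse positions

We use two classical theorems.

- **Singer [13].** If $p$ is prime, then $\mathbb Z_{p^2+p+1}$ contains a set of $p+1$ elements in which every nonzero residue is the difference of exactly one ordered pair. Consequently, every residue is the sum of at most one unordered pair. We call this a *Singer set*.
- **Baker, Harman and Pintz [16].** For large $u$, the interval $[u-u^{0.525},u]$ contains a prime. Consequently, for large $U$, the interval $[U-U^{4/5},U]$ contains a number $p^2+p+1$ with $p$ prime.

Fix

$$n=\lfloor\sqrt{\log L}\rfloor,\qquad \delta=e^{-n/15},\qquad\mu=\delta^{1/100}.$$

From here on, $\delta$ denotes this number. Apply the second theorem with $U=(\sqrt L/\mu)^{1/n}$ to obtain $m=q^2+q+1$ with $q$ prime, and put $N=m^n$. Then

$$q=e^{n/4+o(n)},\qquad N=(1+o(1))\sqrt L/\mu .$$

Apply it again with $U=L/(N+25)$ to obtain $P=p^2+p+1$ with $p$ prime. Write

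$$L=PM+s,\qquad 0\le s<P .$$

Since $L/(N+25)=N^{1+o(1)}$, we obtain

$$25\le M-N\le N^{5/6},\qquad P=(1+o(1))\,\mu\sqrt L,\qquad M=(1+o(1))\sqrt L/\mu . \tag{3}$$

Most pulses will lie at positions $d+Py$, with $d$ in a Singer set modulo $P$ and $y$ in the set $Y$ constructed next. The idea of changing the modulus in a product of Singer sets is also that of [12]. The underlying difference set is a finite stage of a self-similar tile in the sense of [17]. We need several specific properties, so we give a full proof.

Norms and convolutions on $\mathbb Z_M$ refer to the uniform probability measure. For $Y\subset\mathbb Z$, let $r(t)$ count the ordered pairs in $Y$ whose difference is $t$ modulo $M$. Call $t\in\mathbb Z_M$ *regular* if it has an integer representative $\bar t$ such that

$$r(t+i)=1\quad\text{and}\quad\bar t+i\in Y-Y\qquad\text{for all }|i|\le25 .$$

**Lemma II.6.** *There is a set of integers $Y\subset[0,2M)$ such that:*

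1. *$\operatorname{diam}Y\le M-25$ and $|Y|^2\le(1+\delta)M$;*
2. *no element of $Y+Y$ is within distance 25 of a multiple of $M$;*
3. *all but $\delta M$ residues are regular;*
4. *$\|r-1\|_{3/2}\le\delta$.*

*Proof.* Let $F\subset[0,m)$ be a Singer set modulo $m$. Then $E_1=F-F\subset(-m,m)$ is a complete residue system modulo $m$.

If $F$ is translated cyclically at random, an integer $e$ with $|e|<m$ lies in $E_1$ with probability $1-|e|/m$. The expected number of $e$ with $e,e+1\in E_1$ is therefore at least

$$\sum_e\Big(1-\frac{|2e+1|}m\Big)_+=\frac{m^2-1}{2m}>\frac{m-1}2 .$$

Since $m$ is odd, we may choose $F$ so that $E_1$ consists of $b_1<m/2$ maximal runs of consecutive integers.

Put $E_k=E_1+mE_1+\dots+m^{k-1}E_1$. This is a complete residue system modulo $m^k$, it lies in $(-m^k,m^k)$, and the digits of its elements are unique. Let $b_k$ be its number of runs.

For $e\in E_1$, write $e+1=e'+m\kappa$ with $e'\in E_1$. Then $\kappa\in\{0,\pm1\}$, and $\kappa\ne0$ for exactly $b_1$ values of $e$. For $z\in E_k$, the successor of $e+mz$ lies in $E_{k+1}$ exactly when $z+\kappa\in E_k$. Hence $b_{k+1}=b_1b_k$, and $b_k\le(m/2)^k$.

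Let $h=\lfloor n/6\rfloor$. Call $z\in E_n$ *interior* if $z+u\in E_n$ for all integers $|u|\le2m^{n-h}$. In the decomposition $E_n=E_{n-h}+m^{n-h}E_h$, adding such a $u$ changes the second component by at most 3. So at most $6b_hm^{n-h}\le6\cdot2^{-h}N$ elements are not interior.

Let $z$ be interior and $|i|\le25$. By (3), $z+i\pm(M-N)\in E_n$. Since $E_n$ is a residue system modulo $N$, it follows that $z+i\pm M\notin E_n$. Thus $z+i$ is the only element of $E_n$ in its class modulo $M$.

Now take $Y_0=F+mF+\dots+m^{n-1}F\subset[0,N)$, so that $Y_0-Y_0=E_n$. An element of $E_n$ with $j$ zero digits has $r_0=(q+1)^j$ representations as a difference. At most $nN/m$ elements have a zero digit. The fraction of irregular residues is therefore

$$O\big(2^{-h}+n/m+(M-N)/M\big)=O(e^{-n/9}).$$

This proves 3. Furthermore,

$$\sum_{z:\,r_0(z)>1}r_0(z)^{3/2}=\big(m-1+(q+1)^{3/2}\big)^n-(m-1)^n=O(nq^{-1/2}N).$$

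Each residue modulo $M$ has at most two representatives in $E_n$. Hence $\|r-1\|_{3/2}^{3/2}=O(e^{-n/9})$, which proves 4. Property 1 follows from (3) and $|Y_0|^2\le N(1+1/q)^n$.

Finally, $|Y_0+Y_0|\le\binom{q+2}2^n=O(2^{-n}N)$. At most $102\,|Y_0+Y_0|<M$ of the translates $Y_0+y_0$, $0\le y_0<M$, violate 2. Let $Y$ be any other translate. ∎

We next decide where repair pulses are needed, and with what energy. For $f$ on $\mathbb Z_M$, put $f^+(t)=\sum_{|i|\le25}f(t+i)$. Define

$$\psi=\frac{M}{2|Y|}(1_Y+1_{-Y}),\qquad \mathcal I\rho=(\psi*\rho+\rho*\rho)^+ .$$

The function $\mathcal I\rho$ will bound the interference caused by repair pulses with energy profile $\rho$.

**Lemma II.7.** *There is an even function $\rho\ge0$ on $\mathbb Z_M$, with $\|\rho\|_1\le\delta^{1/2}$, such that every $t$ is of one of two kinds:*

- **clean:** *$t$ is regular, $\mathcal I\rho(t)\le\mu^{10}$, and $\rho(t)=0$;*
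- **repaired:** *$\rho(t)=\mu^{-10}\big(1+r^+(t)+\mathcal I\rho(t)\big)$.*

*Proof.* Define $\Phi\rho(t)=0$ if $t$ is regular and $\mathcal I\rho(t)\le\mu^{10}$. Otherwise, let $\Phi\rho(t)=\mu^{-10}(1+r^+(t)+\mathcal I\rho(t))$. The map $\Phi$ preserves order and evenness on nonnegative functions. We claim that it also preserves the bound $\|\rho\|_{3/2}\le\delta^{1/2}$.

For $b\not\equiv0$,

$$\Big|\sum_{y\in Y}e^{2\pi iby/M}\Big|^2=\Big|\sum_t(r(t)-1)e^{2\pi ibt/M}\Big|\le\delta M,$$

while $|Y|^2\ge(1-\delta)M$. So convolution with $\psi-1$ has norm at most $2\delta^{1/2}$ on $L^2$. Its norm on $L^1$ is at most 2. By the Riesz–Thorin theorem, its norm on $L^{3/2}$ is at most $2\delta^{1/3}$.

Suppose that $\|\rho\|_{3/2}\le\delta^{1/2}$, and write

$$\mathcal I\rho=51\|\rho\|_1+g,\qquad g=\big((\psi-1)*\rho+\rho*\rho\big)^+ .$$

The bound above and Young's inequality give $\|g\|_{3/2}=O(\delta^{5/6})$. Since $51\|\rho\|_1\le\mu^{10}/2$, we have $\mathcal I\rho\le2|g|$ wherever $\mathcal I\rho>\mu^{10}$. It follows that, pointwise,

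$$\Phi\rho=O\Big(\mu^{-10}\big(1_{\rm irregular}+|r-1|^+\big)+\mu^{-20}|g|\Big).$$

Therefore $\|\Phi\rho\|_{3/2}=O(\delta^{2/3-1/10}+\delta^{5/6-1/5})\le\delta^{1/2}$, as claimed.

The iterates of $\Phi$, started at zero, thus increase to a limit $\rho$ with $\|\rho\|_{3/2}\le\delta^{1/2}$. If $t$ is regular and $\mathcal I\rho(t)\le\mu^{10}$, all iterates vanish at $t$. At any other $t$, the second formula for $\Phi$ applies to all late iterates and passes to the limit. ∎

### D. Construction of the pulse train

Let $D\subset[0,P)$ be a Singer set modulo $P$ with $0\in D$. Note that $P$ is odd and $|D|\le\sqrt P+1$. Put

$$Q=\sqrt{PM},\qquad\mathcal G=\{js:|j|\le8\}+P\mathbb Z .$$

Positions are given as integers and read modulo $L$. There are three kinds of pulses.

**Main pulses.** Let $X$ consist of the points of $D$ and seven *special* points $x_j=js$, $|j|\le3$. Members of $X$ are regarded as distinct even if they coincide as integers. Set

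$$v(d)=1\ \ (d\in D),\qquad v(x_0)=\mu\sqrt P,\qquad v(x_j)=\mu^2\sqrt P\ \ (j\ne0).$$

For each $(x,y)\in X\times Y$, place a pulse of energy $v(x)$ at $x+Py$.

**Repair pulses.** For each repaired integer $t$ with $0\le t\le M/2$, place a pulse of energy $\sqrt{P/M}\,\rho(t)$ at $Pt$.

**Anchor pulses.** These lie in $[-6P,6P]$ and are listed below.

| Kind | Positions | Energy of each pulse |
|---|---|---|
| A1 | the block $(-P,0]\cap\mathbb Z$ | $\mu^5Q/P$ |
| A2 | a block $g-D$ for each $g\in\mathcal G\cap[-P,P]$ | $\mu^5Q/\sqrt P$ |
| A3 | a block $g+D$ for each $g\in\mathcal G\cap[-3P,3P]$ | $\mu^4Q/\sqrt P$ |
| A4 | each point $g\in\mathcal G\cap[-6P,6P]$ | $\mu^2Q$ for $g\neq0$, and $\mu^{1/2}Q$ for $g=0$ |

We divide the pulses into classes as follows.

- Let $D_0$ be the set of $d\in D$ such that $d+d'\equiv2x_j\pmod P$ for some $d'\in D$ and some $j$. Then $|D_0|\le14$. Class 1 consists of the main pulses with $x\in D\setminus D_0$. Every other $x\in X$ gives one class $\{x\}\times Y$.
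- Each A4 pulse is a class by itself. So is each repair pulse with $t\le25$ or $t\ge M/2-25$. We call these pulses *solitary*. The remaining repair pulses form one class.
- For each solitary pulse, at position $\xi$, mark the real number $\zeta\in[-6P,6P]$ with $2\zeta\equiv2\xi\pmod L$, if there is one. Cut every block of kind A1, A2 or A3 at all marks, separating $z\le\zeta$ from $z>\zeta$. The resulting pieces are classes.

The number of classes is bounded by an absolute constant. Every anchor class has distinct positions and diameter less than $P$. The cuts also ensure the following property.

**(S)** *A solitary pulse forms at most one $a$-pair with any one anchor class.*

Indeed, two such pairs with anchors $z\ne z'$ would give $z+z'\equiv2\xi\pmod L$. The mark $(z+z')/2$ would then separate $z$ from $z'$.

**Lemma II.8.** *For every $a\ne0$, this configuration has $W(a)\ge1$, and every excess at lag $a$ is $O(\mu)W(a)$.*

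*Proof.* By symmetry, take $a$ to be an integer with $0<a\le L/2$. Put $t=\lfloor a/P\rfloor$, so that $0\le t\le M/2$.

**Step 1: pairs without an anchor.** Write the position of a main or repair pulse as $x+Py$ and its energy as $v\,u$. A main pulse has $v=v(x)$ and $u=1$. A repair pulse has $x=0$, $v=\sqrt P$ and $u=\rho(y)/\sqrt M$. In both cases $|x|<3P$ and $0\le y<2M$.

An $a$-pair of such pulses can be ordered so that $x-x'+P(y-y')=a+kL$, where $|k|\le2$. Equivalently,

$$P\,(y-y'-t-kM)=(a-Pt)+ks-(x-x'). \tag{4}$$

In particular,

$$x-x'\equiv a+ks\pmod P,\qquad|y-y'-t-kM|\le9 . \tag{5}$$

For fixed $k,x,x'$, equation (4) determines $y-y'$. The corresponding sum of $uu'$ is at most $r^+(t)$ for two main pulses. It is $O(\mathcal I\rho(t))$ if a repair pulse is involved, by the definition of $\mathcal I$ and the bound $|Y|=O(\sqrt M)$.

*Suppose that $t$ is repaired.* Define

$$\Pi(a)=\begin{cases}P,&a\in\mathcal G,\\ \sqrt P,&a\in\big((\mathcal G+D)\cup(\mathcal G-D)\big)\setminus\mathcal G,\\ 1,&\text{otherwise.}\end{cases}$$

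The sum of $vv'$ over the solutions of the congruence in (5) is $O(\Pi(a))$. To see this, distinguish three cases:

- Two points of $D$ contribute $O(1)$, or $O(\sqrt P)$ if $a\in\mathcal G$.
- One point of $D$ and one other point contribute $O(\sqrt P)$, and only if $a\in\mathcal G\pm D$.
- Two other points contribute $O(P)$, and only if $a\in\mathcal G$.

The total strength of the pairs without an anchor is therefore

$$O\big(\Pi(a)(r^+(t)+\mathcal I\rho(t))\big)=O\big(\mu^{10}\,\Pi(a)\rho(t)\big).$$

By the table, there is an anchor at $Pt-a\in(-P,0]$ with energy at least $\mu^5\Pi(a)Q/P$. Pairing it with the repair pulse at $Pt$ gives

$$W(a)\ge\mu^5\,\Pi(a)\rho(t)\ge1 .$$

The total strength above is thus $O(\mu^5)W(a)$.

*Suppose that $t$ is clean.* Write $\bar t=t+\kappa M$, where $\kappa\in\{0,-1\}$, and let $e=a+\kappa s$ modulo $P$. For two main pulses, regularity and (5) force $k=\kappa$. Conversely, by regularity, each $(x,x')\in X^2$ with $x-x'\equiv e$ gives exactly one solution $(y,y')\in Y^2$ of (4). Since $D-D$ covers $\mathbb Z_P$, we obtain

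$$W(a)\ge\max\{v(x)v(x'):x,x'\in X,\ x-x'\equiv e\}\ge1. \tag{6}$$

If $e\ne0$, each type of main pulses has at most one $a$-pair:

- Within class 1, this is the Singer property.
- Two pairs between $\{x\}\times Y$ and class 1 would give $x-d\equiv d'-x\equiv e$, with $d,d'\in D\setminus D_0$. For special $x$, this contradicts the definition of $D_0$. For $x\in D_0$, it contradicts the Singer property.
- Two pairs between $\{x\}\times Y$ and $\{x'\}\times Y$ would give $2e\equiv0$, which is impossible because $P$ is odd.

If $e=0$, the choice $(x_0,x_0)$ has strength $\mu^2P$ and is alone in its type. All other main pairs have total strength $O(\sqrt P+\mu^3P)=O(\mu)W(a)$.

Now consider pairs containing a repair pulse. By (5), there are $O(1)$ possibilities for $(k,x,x')$. Replace the coordinate $0$ of each repair pulse by a special point, chosen so that the difference becomes $e$ modulo $P$. This is possible because $|k-\kappa|\le3$. Then (6) shows that $vv'\le\mu^{-4}W(a)$. These pairs therefore have total strength

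$$O\big(\mu^{-4}\mathcal I\rho(t)\big)W(a)=O(\mu^6)W(a).$$

**Step 2: a main pulse and an anchor.** The difference of such a pair is $x+Py-z$, where $z$ is the anchor position and $|x-z|<9P$.

Two of these differences cannot sum to a multiple $kL$. Such a sum would have $0\le k\le4$ and $|y+y'-kM|\le22$, contrary to Lemma II.6(2). Two differences that are congruent modulo $L$ are equal, by the diameter bound in Lemma II.6(1). Thus all $a$-pairs in this step satisfy

$$x+Py-z=\bar a$$

for a single integer $\bar a$.

Within one type, $x$ determines $(y,z)$, and $z$ determines $(x,y)$. So an excess can occur only between class 1 and a piece of a block.

For an A1 block there are at most $|D|$ pairs, and for an A2 block there are at most two. In both cases the total strength is $O(\mu^5Q/\sqrt P)$. If such a pair exists, then $-P\le x-z<3P$. We can therefore write

$$x-z=d-(iP+d'),\qquad d,d'\in D,\quad|i|\le3 .$$

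The main pulse at $d+Py$ and the A3 pulse at $iP+d'$ show that $W(a)\ge\mu^4Q/\sqrt P$.

For an A3 block $g+D$ there is at most one pair, unless $\bar a=Py-g$ for some $y\in Y$. In that case the total strength is $O(\mu^4Q)$. The main pulse at $Py$ and the A4 pulse at $g$ show that $W(a)\ge\mu^2Q$.

**Step 3: a repair pulse and an anchor.** For a solitary repair pulse, (S) applies. For any other repair pulse, at $Pt'$, the difference $Pt'-z$ lies in $(0,L/2)$ and so equals $a$. Within an anchor class, this determines $(t',z)$. There is no excess.

**Step 4: two anchors.** If one of them is of kind A4, then (S) applies. Otherwise both lie in $[-3P,4P)$, so $a<7P$. The A4 pulse at $Pt$ and the A1 pulse at $Pt-a$ give

$$W(a)\ge\mu^7Q^2/P .$$

Two A1 pieces give $O(P)$ pairs, with total strength $O(\mu^{10}Q^2/P)$. An A1 piece and a piece of another block give $O(\sqrt P)$ pairs, with total strength $O(\mu^9Q^2/P)$.

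Two blocks $g\pm D$ and $g'\pm D$ give at most four pairs, with total strength $O(\mu^8Q^2/P)$, unless their signs agree and $a=|g-g'|$. In that last case the total strength is $O(\mu^8Q^2)$, and the A4 pulses at $g$ and $g'$ show that $W(a)\ge\mu^4Q^2$.

In every case the excess is $O(\mu)W(a)$. ∎

### E. Pulse count and condition number

*Proof of Theorem II.3.* Let $\ell$ be an absolute bound for the number of classes. Apply Lemma II.5 with $\theta=O(\mu)$ and $\Lambda=\mu^{-2^{-\ell-2}}$. The energies outside class 1 grow by factors of at most $\mu^{-1/4}$, and the configuration becomes $\beta$-dominant with $\beta=O(\Lambda^{-1})$. Lemma II.4 gives a vector $c$ with

$$|V_cc(a,b)|\ge1-O\big(\sqrt{\Lambda^{-1}\log L}\big)\qquad(a\ne0). \tag{7}$$

*Number of pulses.* Class 1 has at most $|D||Y|\le(1+\delta)\sqrt L$ members. There are $O(\sqrt M)$ other main pulses and $O(P)$ anchors. Since $\rho\ge1$ on its support, there are at most $M\delta^{1/2}$ repair pulses. By (3), only $O(\mu\sqrt L)$ pulses lie outside class 1. Hence

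$$\|c\|_0\le(1+O(\mu))\sqrt L,$$

and all but $O(\mu\sqrt L)$ of the nonzero entries are $\pm1$.

*Energy.* Exclude class 1 and the A4 pulse at zero. Before rounding, the remaining main pulses have total energy $O(\mu Q)$. The repair pulses have at most $\delta^{1/2}Q$, and the remaining anchors have $O(\mu^2Q)$. After rounding, these three groups together have energy $O(\mu^{3/4}Q)$. The A4 pulse at zero then has energy between $\mu^{1/2}Q$ and $\mu^{1/4}Q$. Thus

$$\|c\|_2^2\le(1+O(\mu^{1/4}))\sqrt L. \tag{8}$$

*The lag $a=0$.* Here the heavy pulse at zero controls the whole axis, a device also used in [7]. Let $\mathcal B=D+PY$. Its elements are distinct modulo $L$, and $|\mathcal B|^2\le(1+2\delta)L$.

The argument for (6) shows that $a\in\mathcal B-\mathcal B$ whenever $0<a\le L/2$ and $\lfloor a/P\rfloor$ is regular. So at most $2\delta L$ lags are missing from $\mathcal B-\mathcal B$. If $r_{\mathcal B}$ counts differences in $\mathcal B$, then for $b\ne0$,

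$$\Big|\sum_{\xi\in\mathcal B}e^{-2\pi ib\xi/L}\Big|^2\le\sum_a|r_{\mathcal B}(a)-1|=|\mathcal B|^2-L+2\,\#\{a:r_{\mathcal B}(a)=0\}\le6\delta L .$$

Write $|c|^2=1_{\mathcal B}+w'$. Then $w'\ge0$, $w'(0)\ge\mu^{1/2}Q-1$, and the other values of $w'$ sum to $O(\mu^{3/4}Q)$. For $b\ne0$ we obtain

$$|V_cc(0,b)|\ge\mu^{1/2}Q-1-O(\mu^{3/4}Q)-\sqrt{6\delta L}\ge1 .$$

Also $V_cc(0,0)=\|c\|_2^2\ge1$.

Together with (7), (8) and Proposition II.1, this gives

$$\operatorname{cond}K_{\rm full}\le\Big(1+O\big(\mu^{1/4}+\sqrt{\Lambda^{-1}\log L}\,\big)\Big)\sqrt L .$$

Both $\mu$ and $\Lambda^{-1}$ are fixed positive powers of $e^{-n}$. The theorem follows for a sufficiently small $\gamma>0$. ∎

**Remark II.9.** The same weights serve every support pattern inside the box. Normalize $\|c\|_2=1$, and let $K_\Gamma$ consist of the columns of $K_{\rm full}$ indexed by a nonempty set $\Gamma\subset\mathbb Z_L^2$. Deleting columns does not decrease the smallest singular value, so the pseudoinverse satisfies $\|K_\Gamma^\dagger\|\le1+\varepsilon_L$. No unit weight vector gives a left inverse of norm less than 1, since the columns are unit vectors.

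**Remark II.10.** Applied to $K_{\rm full}^*$, the theorem also concerns phase retrieval from spectrograms [14]. With $\|c\|_2=1$, all $f,g\in\mathbb C^L$ satisfy

$$\|ff^*-gg^*\|_F\le(1+\varepsilon_L)\,\big\||V_cf|^2-|V_cg|^2\big\|_2 ,$$

although the window has only $(1+o(1))\sqrt L$ nonzero entries.

## III. Scattering function estimation

We now show that, for the estimator of [1], the reduction in pulses has asymptotically no cost in worst-case error.

### A. The linear estimator

Consider one point of the discretized Zak domain, and fix the transmitted energy by $\|c\|_2=1$. A sounding produces the vector

$$\boldsymbol Z=\sum_{\lambda\in\mathbb Z_L^2}\boldsymbol\eta_\lambda\,\pi(\lambda)c+\boldsymbol w .$$

Here the $\boldsymbol\eta_\lambda\sim\mathcal{CN}(0,C_\lambda)$ are independent, and $\boldsymbol w\sim\mathcal{CN}(0,\sigma^2I)$ is independent receiver noise of known variance. From $J$ independent soundings we form

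$$\widehat{\boldsymbol R}=\frac1J\sum_{j=1}^J\boldsymbol Z^{(j)}\boldsymbol Z^{(j)*},\qquad\widehat{\boldsymbol C}=K_{\rm full}^{-1}\operatorname{vec}\big(\widehat{\boldsymbol R}-\sigma^2I\big).$$

This is the estimator of [1, Sec. III], with the noise covariance subtracted. It is unbiased by (1).

### B. Variance analysis

For targets of total power $S$, define the worst-case error

$$\mathcal E(c)=\sup\Big\{\mathbb E\|\widehat{\boldsymbol C}-\vec C\|_2^2:\ C_\lambda\ge0,\ \sum_\lambda C_\lambda=S\Big\}.$$

**Corollary III.1.** *In this Gaussian model, every unit vector $c$ with invertible $K_{\rm full}$ satisfies*

$$\mathcal E(c)\ge\frac{(S+L\sigma^2)^2}J .$$

*For $L\ge L_0$, the normalized vector of Theorem II.3 satisfies*

$$\mathcal E(c)\le(1+\varepsilon_L)^2\,\frac{(S+L\sigma^2)^2}J$$

*for all $S$, $\sigma$ and $J$.*

*Proof.* Let $R=\mathbb E\boldsymbol Z\boldsymbol Z^*$, so that $\operatorname{tr}R=S+L\sigma^2$. By Isserlis' formula, the covariance of $\widehat{\boldsymbol R}_{ij}$ and $\widehat{\boldsymbol R}_{kl}$ is $R_{ik}\overline{R_{jl}}/J$. Hence

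$$\mathbb E\|\widehat{\boldsymbol R}-R\|_F^2=(\operatorname{tr}R)^2/J .$$

The upper bound follows from $\|K_{\rm full}^{-1}\|\le1+\varepsilon_L$.

For the lower bound, take $C_\lambda=S/L^2$. The full Gabor system is a tight frame, so $R=L^{-1}(\operatorname{tr}R)I$. If $s_1,\dots,s_{L^2}$ are the singular values of $K_{\rm full}$, the error equals

$$\frac{(\operatorname{tr}R)^2}{JL^2}\sum_is_i^{-2}.$$

Since $\sum_is_i^2=L^2$, the Cauchy–Schwarz inequality gives $\sum_is_i^{-2}\ge L^2$. ∎

## IV. Conclusion

For every sufficiently large integer spread $L$, one periodic pulse train comes within a factor $1+o(1)$ of both the least possible number of pulses per period and the least possible condition number. In the Gaussian model, it also gives the linear estimator an asymptotically minimal worst-case error among weight vectors of the same energy. Exact equiangularity requires about $L/2$ pulses or more, but its stability can be had to leading order with about $\sqrt L$.

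The result is asymptotic. The proof yields a very small $\gamma$ and a very large $L_0$, so it does not provide designs for moderate $L$. The construction also uses a few pulses of large amplitude, although they carry a vanishing share of the energy. We do not know whether (2) can be achieved for all large $L$ with pulses of equal amplitude.

## References

[1] G. E. Pfander and P. Zheltov, "Estimation of overspread scattering functions," arXiv:1405.2475, 2014.

[2] T. Kailath, "Measurements on time-variant communication channels," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[3] P. A. Bello, "Measurement of random time-variant linear channels," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[4] G. E. Pfander and D. F. Walnut, "Measurement of time-variant linear channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] G. Zauner, *Quantendesigns: Grundzüge einer nichtkommutativen Designtheorie*, Ph.D. thesis, University of Vienna, 1999.

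[6] D. Radchenko and C. Wheeler, preprint, 2026, as reported in B. Varadarajan, "Exact Weyl-Heisenberg SICs from ghost-guided algebraic reconstruction," arXiv:2612.04533.

[7] X. Zhu and Y. Wang, "Uniformly stable minimal Weyl–Heisenberg measurements approaching the SIC benchmark," arXiv:2608.11850, 2026.

[8] D. Li, "Explicit full-spark Gabor windows with quantitative phase retrieval," arXiv:2609.09614, 2026.

[9] D. T. Farley, "Multiple-pulse incoherent-scatter correlation function measurements," *Radio Science*, vol. 7, 1972.

[10] D. Romero, D. D. Ariananda, Z. Tian, and G. Leus, "Compressive covariance sensing: Structure-based compressive sensing beyond sparsity," *IEEE Signal Process. Mag.*, vol. 33, 2016.

[11] T. Banakh and V. Gavrylkiv, "Difference bases in cyclic groups," arXiv:1702.02631, 2017.

[12] "Asymptotically optimal difference bases in finite abelian groups," arXiv:2612.50646.

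[13] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[14] I. Bojarovska and A. Flinth, "Phase retrieval from Gabor measurements," *J. Fourier Anal. Appl.*, vol. 22, 2016.

[15] I. Bojarovska and V. Paternostro, "Gabor fusion frames generated by difference sets," in *Wavelets and Sparsity XVI*, Proc. SPIE, 2015.

[16] R. C. Baker, G. Harman, and J. Pintz, "The difference between consecutive primes, II," *Proc. London Math. Soc.*, vol. 83, 2001.

[17] K. Gröchenig and A. Haas, "Self-similar lattice tilings," *J. Fourier Anal. Appl.*, vol. 1, 1994.
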